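# An Additive Law for User-Level Private and Robust Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline and online alignment when each of $n$ users supplies $m$ preference labels, and local differential privacy must protect all of a user's labels together. In familiar estimation problems, such data are worth about $nm\epsilon^2$ samples. We prove that for general policy classes they are worth only $m+n\epsilon^2$. For $\epsilon\le1$, the minimax suboptimality gap has order $\sqrt{\mathcal C\log|\Pi|/(m+n\epsilon^2)}$, where $\mathcal C$ measures coverage, provided $n\epsilon^2\gtrsim\log|\Pi|$ and $|\Pi|$ exceeds a fixed polynomial in $n,m,\mathcal C$. The lower bound allows unlimited interaction and adaptively chosen responses. On the hard instance we also find the exact effective sample size: it is $m+n\tanh^2(\epsilon/2)$ for every $\epsilon\le\log3$. Finally, we show that the order of privacy and corruption can change the rate polynomially, even at constant $\epsilon$. The main tool is a uniform convergence result for the likelihood ratios of all protocols.

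## 1 Introduction

Preference labels reveal information about the people who provide them, and some labels are corrupted. Weng, He and Zhou (2025) analyzed both issues for general policy classes. They showed that local privacy costs a factor $c=c(\epsilon)=\frac{e^\epsilon+1}{e^\epsilon-1}$ in the statistical error. Huber corruption at level $\alpha$ adds a bias $\alpha$ if it precedes privatization (CTL), and $c\alpha$ if it follows it (LTC).

Their guarantee protects one label. An annotator usually supplies many, and it is the annotator who needs protection. Splitting the privacy budget among $m$ labels makes the error grow with $m$ (Zhang et al., 2025). For means and discrete distributions, better protocols turn the extra data into a gain of $\sqrt m$ (Acharya et al., 2023; Kent et al., 2024).

> **Q1.** What are $m$ labels per user worth in locally private alignment?

**Contribution 1.** The effective sample size is $m+n\min\{\epsilon^2,\epsilon,m\}$, both offline and online (Theorems 4.1 and 4.2). At constant $\epsilon$ this is $m+n$, whereas a trusted curator achieves $mn$ (Proposition 4.3). So the constant-factor cost of local privacy is special to the case of one label per user.

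> **Q2.** Can any mechanism improve on randomized response with maximum likelihood?

**Contribution 2.** On the hard instance, none can, even in the leading constant (Theorem 4.4). For $\epsilon\le\log 3$, the entire dataset is worth one user's raw labels plus one randomized label from each user.

> **Q3.** How does the order of privacy and corruption matter when whole users are corrupted?

**Contribution 3.** Extra labels shrink the CTL bias by a factor $\sqrt{\log|\Pi|/m}$. They cannot shrink the LTC bias, beyond a logarithmic factor, until a single user can learn more accurately alone (Theorems 5.1 and 5.2).

**Table 1.** Gaps for $\epsilon\le1$, omitting coverage and reward-range factors. Here $d\approx\log|\Pi|$, $e_n=c\sqrt{d/n}$ and $e_m=\min\{1,\sqrt{d/m}\}$.

| Scenario | $m=1$ (Weng et al.) | Any $m$ (this paper) | Our lower bound matches |
|---|---|---|---|
| Private | $e_n$ | $\min\{e_n,e_m\}$ | for all interactive protocols |
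| CTL | $e_n+\alpha$ | $\min\{e_n+\alpha e_m,\ e_m\}$ | when $e_n\ge\alpha e_m^2$ |
| LTC | $e_n+c\alpha$ | $\min\{e_n+c\alpha,\ e_m\}$ | up to $\sqrt{\log n}$, if each user posts once |

## 2 Preliminaries

### 2.1 Offline and Online Alignment

Prompts $s$ are i.i.d., responses $a$ lie in a finite set, and the reward $r^\star(s,a)\in[0,R]$ is unknown. A *query* is a triple $x=(s,a,a')$. Its label $y\in\{\pm1\}$ is drawn independently from the Bradley–Terry model, so that
$$\mathbb E[y\mid x]=h^\star(x):=\tanh\frac{r^\star(s,a)-r^\star(s,a')}2 .$$
Let $J(\pi)=\mathbb E_\pi r^\star$ and $J_\beta(\pi)=J(\pi)-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$. The learner has a finite class $\Pi$. We use the objectives and implicit rewards $r_\pi$ of Huang et al. (2024) and Xie et al. (2024).

*Offline*, both responses are drawn from $\pi_{\rm ref}$. With $C^\pi=\mathbb E_\pi[\pi/\pi_{\rm ref}]$ and a comparator $\pi^\star$, set
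$$\mathrm{Gap}=J(\pi^\star)-J(\hat\pi),\qquad \mathcal C=C^{\pi^\star},\qquad r_\pi=\beta\Big(\frac{\pi}{\pi_{\rm ref}}+\log\frac{\pi}{\pi_{\rm ref}}\Big).$$

*Online*, the learner chooses the responses. With $\pi_\beta^\star$ the maximizer of $J_\beta$, set
$$\mathrm{Gap}=J_\beta(\pi_\beta^\star)-J_\beta(\hat\pi),\qquad \mathcal C=\mathbb E_s\sum_a\max_{\pi\in\Pi}\pi(a|s),\qquad r_\pi=\beta\log\frac{\pi}{\pi_{\rm ref}}.$$
Thus $\mathcal C$ is single-policy concentrability offline and coverability online.

**Assumption 2.1 (Realizability and boundedness).** For some $\pi\in\Pi$, the difference $r_\pi-r^\star$ depends only on the prompt. Every $\pi\in\Pi$ satisfies $|r_\pi(s,a)-r_\pi(s,a')|\le V$.

The first condition says that $\Pi$ contains the optimal regularized policy. We write $\kappa=(1+V+R)e^R$, and $\lesssim$ hides universal constants.

### 2.2 User-Level Privacy and Robustness

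Each of $n$ users receives $m$ prompts and makes one comparison per prompt. Prompts and responses are public. Only user $i$ sees her labels $y_i\in\{\pm1\}^m$.

A *protocol* has finitely many steps. At each step the learner consults all prompts, the public coins and the transcript. It then either fixes the response pair for one prompt, which generates that label, or asks a user to post a message from a countable alphabet. Users may post repeatedly, and they know $\Pi$. The output $\hat\pi$ is any policy computed from the public record. Offline protocols are the special case in which public coins choose the pairs.

**Definition 2.2 (User-level $\epsilon$-LDP).** Fix the prompts and public coins. Let $Q_i(z|y)$ be the probability that user $i$, holding labels $y$, posts her messages in transcript $z$ when all other steps follow $z$. We require $Q_i(z|y)\le e^\epsilon Q_i(z|y')$ for all $i,z,y,y'$.

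For $t\in[-1,1]$, let $\mathtt{RR}[t]$ be a random sign with mean $t/c$. Posting one such sign is $\epsilon$-LDP, however $t$ depends on the labels.

**Definition 2.3 (CTL and LTC).** Each user is corrupted independently with probability $\alpha<1/2$.

- *Corruption-then-LDP.* A corrupted user's labels are generated from a bad law. Her device then follows the protocol.
- *LDP-then-corruption*, for protocols in which each user posts once. A corrupted user's message is drawn from a bad law.

A bad law may depend on $r^\star$ and on everything public at the time it is used. Set $\bar\alpha=\alpha$ under CTL and $\bar\alpha=c\alpha$ under LTC.

## 3 Uniform Convergence: Many Labels per User

This section states the two technical results behind our upper and lower bounds.

### 3.1 Square Loss under CTL and LTC

Suppose the queries $x_{ij}$ are i.i.d. and $h^\star$ lies in a finite class $\mathcal H$ of $[-1,1]$-valued functions. Write $\|f\|^2=\mathbb Ef(x)^2$ and $\langle f,g\rangle_i=\sum_jf(x_{ij})g(x_{ij})$, with norm $\|\cdot\|_i$. Set
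$$d=\log(4n|\mathcal H|/\delta),\qquad e_n=c\sqrt{d/n},\qquad e_m=\min\{1,\sqrt{d/m}\}.$$

**Algorithm 1 (Vote, then regress).** All labels are generated first. Each user's public coins are tossed at her turn.

1. *User side, $i\le n_1=\lceil n/2\rceil$.* Compute $\hat h_i\in\arg\min_h\|h-y_i\|_i$. With public $\omega_i\sim\mathcal N(0,I_m/(400d))$ and $\varphi_i$ uniform on $[0,2\pi]$, let $\psi_i(h)=\cos(\langle\omega_i,h\rangle_i+\varphi_i)$. Post $z_i=\mathtt{RR}[\psi_i(\hat h_i)]$.
2. *Learner side.* Let $\mathcal H_0=\{h:\frac{2c}{n_1}\sum_{i\le n_1} z_i\psi_i(h)\ge\frac12\}$, or $\mathcal H$ if this set is empty. Announce any $h_0\in\mathcal H_0$.
3. *User side, $i>n_1$.* Test whether $\langle y_i-h_0,f-g\rangle_i\le122\sqrt d\,\|f-g\|_i$ for all $f,g\in\mathcal H$. If so, set $w_i=y_i$. Otherwise set $w_i=(h_0(x_{ij}))_j$. For a public uniform $j_i\in[m]$, post $z_i=\mathtt{RR}[w_{ij_i}]$.
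4. *Learner side.* Output $\hat h\in\arg\min_{h\in\mathcal H_0}\sum_{i>n_1}(h(x_{ij_i})-cz_i)^2$.

**Lemma 3.1.** *If $n\ge500c^2d$ and $\bar\alpha\le1/12$, then with probability at least $1-\delta$,*
$$\|\hat h-h^\star\|\lesssim\begin{cases}\min\{e_n+\alpha e_m,\ e_m\}&\text{under CTL},\\ \min\{e_n+c\alpha,\ e_m\}&\text{under LTC}.\end{cases}$$

Each user posts one bit. The algorithm needs neither $\alpha$ nor the order of corruption.

### 3.2 Likelihood Ratios under Arbitrary Protocols

**The hard family.** Fix integers $N,K\ge2$ and $\gamma\in(0,1]$. Prompts are uniform on $[K]^N$, responses lie in $[K]$, and $\pi_{\rm ref}$ is uniform. The reward is one of
$$r_v(s,a)=\gamma\,\mathbf 1\{a=s_v\},\qquad v\in[N].$$
In words, $N$ judges each recommend a response, and the users agree with one unknown judge.

Under $r_v$, a label has mean $\tanh(\gamma/2)$ times the *signal* $\mathbf 1\{a=s_v\}-\mathbf 1\{a'=s_v\}$. Let $\xi^v\in\{0,\pm1\}^{n\times m}$ collect these signals. For a fixed choice of response pairs, $\xi^1,\dots,\xi^N$ are i.i.d. Their entries are independent and symmetric, and are nonzero with probability $2/K$ (or $0$ if $a=a'$). We write $\mathbb E_\xi$ for expectation over a fresh copy $\xi$, with rows $\xi_i$.

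To cover corruption, let each user independently draw a bias $t$ from a fixed law $\nu$ on $[-\Delta,\Delta]$, where $\Delta\le1/2$. Her labels then have mean $t$ times the signal. Clean labels correspond to $t\equiv\Delta=\tanh(\gamma/2)$.

A *density* is a nonnegative function on $\{\pm1\}^m$ with mean one under uniform $y$. For densities $\mathbf g=(g_1,\dots,g_n)$, define
$$L_{\xi_i}(y)=\mathbb E_{t\sim\nu}\prod_j(1+t\xi_{ij}y_j),\qquad Tg(\xi_i)=\mathbb E_y[g(y)L_{\xi_i}(y)],\qquad \ell_{\mathbf g}(\xi)=\prod_iTg_i(\xi_i).$$
Note that $\mathbb E_\xi\ell_{\mathbf g}=1$. For $\theta\in(0,1]$, the Rényi information in one label is
$$I_\theta=\frac1\theta\log\Big(1+\frac{(1+\Delta)^{1+\theta}+(1-\Delta)^{1+\theta}-2}K\Big).$$
In particular, $I_1\le2\Delta^2/K$.

**Lemma 3.2.** *Let $M\ge1$ and suppose $\Lambda:=Ne^{-mI_\theta}/M\ge(8nmK)^8$. With probability at least $1-\Lambda^{-1/8}$ over the prompts, simultaneously for all choices of response pairs and all densities $\mathbf g$,*
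$$\frac1N\sum_v\min\{\ell_{\mathbf g}(\xi^v),M\}\ \ge\ \mathbb E_\xi\min\{\ell_{\mathbf g}(\xi),M\}-4n\Lambda^{-\theta/8}.$$

Let $P_v$ be the law of a protocol's execution under hypothesis $v$, and $P_0$ its law when all labels are fair coins. A transcript $z$ defines densities $g_{i,z}\propto Q_i(z|\cdot)$. Write $\ell_z$ for the resulting $\ell_{\mathbf g}$.

**Corollary 3.3.** *Under the same condition, every protocol and every estimator $\hat v$ satisfy*
$$\frac1N\sum_vP_v(\hat v=v)\le6n\Lambda^{-\theta/8}+\mathbb E_0\mathbb E_\xi(\ell_z(\xi)-M)_+ .$$

**Implications.** Users can tailor their messages to the arrays $\xi^1,\dots,\xi^N$, as they do in Step 1 of Algorithm 1. The corollary replaces these arrays by a fresh one that the protocol has never seen. The price is the factor $e^{mI_\theta}$, which corresponds to the information held by one user. It is paid once for the whole protocol. This is why $m$ enters the rate additively.

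## 4 Private Alignment: The Additive Law

In this section $\alpha=0$. Let $\bar n=m+n\min\{\epsilon^2,\epsilon,m\}$.

### 4.1 The Minimax Rate

We apply Algorithm 1 to the functions $h_\pi(s,a,a')=\tanh\frac{r_\pi(s,a)-r_\pi(s,a')}2$ for $\pi\in\Pi$. Thus $d=\log(4n|\Pi|/\delta)$.

**Theorem 4.1.** *Let $n\ge500c^2d$. Suppose Assumption 2.1 holds, with $\beta$ chosen as in Appendix C.1 offline and with any $\beta>0$ online. Then some user-level $\epsilon$-LDP protocol achieves, with probability at least $1-\delta$,*
$$\mathrm{Gap}\lesssim\kappa\sqrt{\mathcal C\,d/\bar n}.$$

For the lower bound, let $\Pi$ consist of the optimal regularized policies for $r_1,\dots,r_N$. Then $|\Pi|=N$, and Assumption 2.1 holds with $R=V=1$. The comparator is the policy that plays $s_v$, and $\mathcal C\le K$ in both settings.

Let $A_v(\pi)$ be the probability that $\pi$ plays $s_v$. A protocol *succeeds* if $A_v(\hat\pi)>3/4$. It *fails at scale $\gamma$* if its success probability is at most $1/2$ for some $v$.

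When the protocol does not succeed, the offline gap is at least $\gamma/4$. If $\beta\le\gamma/(8\log K)$, the online gap is at least $\gamma/8$, because $J_\beta(\pi^\star_\beta)\ge\gamma-\beta\log K$.

**Theorem 4.2.**

*(a) Let $N\ge(16nmK)^{32}$. Suppose that under $P_0$, given the prompts and public coins, the mutual information between the labels and the transcript is at most $\mathcal I$. Then the protocol fails at scale*
$$\gamma=\min\Big\{1,\ \frac12\sqrt{\frac{K\log N}{m+\mathcal I}}\Big\}.$$
*For every user-level $\epsilon$-LDP protocol, one may take $m+\mathcal I=\bar n$.*

*(b) If $N\ge16$, $\epsilon\le1$ and $n\epsilon^2\le\frac14\log N$, then every user-level $\epsilon$-LDP protocol fails at scale $1$, whatever $m$ is.*

For constant $R$, $V$ and $\delta$, part (a) matches Theorem 4.1 in $n,m,\epsilon,\mathcal C$ and $\log|\Pi|$. It also applies to non-private protocols that communicate at most $\mathcal I$ nats. Part (b) shows that the number of users required in Theorem 4.1 has the right order for $\epsilon\le1$.

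The loss is caused by the absence of a trusted party.

**Proposition 4.3.** *Let $\epsilon\le1$ and $n\ge\lceil32d/\epsilon\rceil$. A curator who sees all labels can achieve the bound of Theorem 4.1 with $\epsilon nm$ in place of $\bar n$, using an output that is $\epsilon$-differentially private at the user level.*

### 4.2 The Exact Constant

**Theorem 4.4.** *Fix $K\ge2$ and $\eta\in(0,1)$. Consider the online hard family along a sequence with $N\to\infty$, $\epsilon\le\log3$, $\log(nm)=o(\log N)$ and $n/(c^2\log N)\to\infty$. Define*
$$\gamma^\star=2\sqrt{\frac{K\log N}{m+n/c^2}} .$$

*(a) If $\gamma=(1-\eta)\gamma^\star$, every user-level $\epsilon$-LDP protocol has success probability $o(1)$, averaged over $v$.*

*(b) If $\gamma=(1+\eta)\gamma^\star$, a two-round user-level $\epsilon$-LDP protocol with one bit per user identifies $v$, and hence succeeds, with probability $1-o(1)$.*

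In the optimal protocol, almost every user discards all but one label and applies randomized response to it. The remaining users each maximize the likelihood of these reports together with their own raw labels, and then vote.

## 5 Private and Robust Alignment: CTL versus LTC

**Theorem 5.1.** *In the setting of Theorem 4.1, let $\bar\alpha\le1/12$. Offline and online, Algorithm 1 yields, with probability at least $1-\delta$,*
$$\mathrm{Gap}_{\sf CTL}\lesssim\kappa\sqrt{\mathcal C}\min\{e_n+\alpha e_m,\ e_m\},\qquad \mathrm{Gap}_{\sf LTC}\lesssim\kappa\sqrt{\mathcal C}\min\{e_n+c\alpha,\ e_m\}.$$

**Theorem 5.2.** *Let $K=2$, $\alpha>0$, $\epsilon\le\log3$ and $N\ge(32nm)^{32}$. Define $e_n,e_m$ with $d=\log N$. For every user-level $\epsilon$-LDP protocol:*

*(a) Some CTL adversary makes it fail at scale $\min\{\alpha e_m,\sqrt{\alpha e_n}\}$.*

*(b) If each user posts once and $c\alpha\le1$, some LTC adversary makes it fail at scale $\min\{c\alpha/(2\sqrt{\log_2 (8n)}),\ e_m\}$.*

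Together with Theorem 4.2, this gives the last column of Table 1 for constant coverage.

**Remark 5.3.** Take $\epsilon=1$, $m=d^2$, $n=d^3$ and $\alpha=d^{-1/2}$, with $d$ large. The gap is $O(1/d)$ under CTL and $\Omega(1/\sqrt{d\log d})$ under LTC. With one label per user and $\epsilon=1$, the two orders differ only by a constant.

## 6 Conclusion

For general policy classes under local privacy, labels per user and users contribute additively to the effective sample size. Multiplicative gains require structure in the class or more trust.

Several questions remain. Our lower bounds concern worst-case classes of at least polynomial size, and the online bound needs small $\beta$. We have not determined the CTL rate when $e_n<\alpha e_m^2$, or the optimal dependence of either corruption term on coverage. Our algorithms enumerate the class, and efficient versions would be useful.

## A Detailed Related Work

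**Private and robust alignment.** Chowdhury et al. (2024) and Zhou et al. (2025a) treat linear models. Zhou et al. (2025b) and Weng et al. (2025) treat general classes. All four protect single labels. Step 4 of Algorithm 1 uses the rescaled square loss of the latter two papers. Zhang et al. (2025) study user-level label privacy for linear rewards, and obtain a $\sqrt m$ gain with a trusted curator. Cheu et al. (2021) introduced attacks on privatized messages.

**User-level privacy.** Levy et al. (2021) study the central model. In the local model, Acharya et al. (2023), Kent et al. (2024), Ma et al. (2024) and Zhao et al. (2024) obtain rates governed by $nm\epsilon^2$.

The closest results are those of Kent et al. and Ma et al. on sparse estimation. There, learning becomes feasible once a user can select variables alone and vote. Their lower bounds assume that entire samples are private. They do not transfer to our setting, where public queries make learning possible already at $m=1$. To our knowledge, the additive law and its exact constant are new.

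**Techniques.** The hard family is a labelled version of the hide-and-seek problem of Shamir (2014). Factorizing transcripts is standard; see Braverman et al. (2016). The sampling step in Lemma 3.2 follows channel resolvability (Han and Verdú, 1993). The fresh array $\xi$ resembles oblivious relaying (Sanderovich et al., 2008; Aguerri et al., 2017). That literature assumes relays do not know the codebook, whereas Corollary 3.3 bounds what they gain by knowing it.

Inequality (3) is a classical strong data processing inequality (Ahlswede and Gács, 1976). Lemma C.1 adapts a level-one bound for Boolean functions (Fu et al., 2001). Our votes combine random Fourier features (Rahimi and Recht, 2007) with private hashing (Bassily and Smith, 2015; Nissim and Stemmer, 2018). Proposition 4.3 combines median-of-means tournaments (Lugosi and Mendelson, 2020) with the exponential mechanism (McSherry and Talwar, 2007).

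## B Missing Proofs for Section 3

### B.1 Detailed Proof of Lemma 3.1

Write $u=h-h^\star$. Let $\mathcal L$ be the total square loss on any set of clean labelled queries. Then $\mathcal L(h^\star)-\mathcal L(h)=\sum[2u(y-h^\star)-u^2]$, and Hoeffding's lemma gives
$$\mathbb E\big[e^{(\mathcal L(h^\star)-\mathcal L(h))/4}\mid\text{queries}\big]\le\exp\Big(-\frac18\sum u(x)^2\Big).\tag{1}$$

**Step 1: the vote.** Let $\hat h_i$ be the fit to user $i$'s clean labels. By (1), $\|\hat h_i-h^\star\|_i^2\le8d$ except with probability $|\mathcal H|e^{-d}\le0.01$. Averaging over the public coins gives
$$\mathbb E[2\psi_i(f)\psi_i(g)]=\exp\big(-\|f-g\|_i^2/(800d)\big).$$
Let $k_i(h)\in[0,1]$ be the mean of this kernel at $(h,\hat h_i)$, given user $i$'s queries. These variables are i.i.d. across users, and $\mathbb Ek_i(h^\star)\ge0.99e^{-0.01}\ge0.98$.

Call $h$ *far* if $m\|u\|^2>8000d$. Since $\mathrm{Var}\|u\|_i^2\le4m\|u\|^2$, Chebyshev's inequality gives $\|u\|_i^2\ge4000d$ for far $h$, except with probability $0.002$. When both bounds hold, $\|h-\hat h_i\|_i\ge60\sqrt d$. Hence $\mathbb Ek_i(h)\le0.012+e^{-4.5}\le0.03$.

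Given all queries and the past, $2cz_i\psi_i(h)$ lies in $[-2c,2c]$ and has mean within $3\bar\alpha\le1/4$ of $k_i(h)$. Apply Hoeffding's lemma conditionally to the messages, and then to the $k_i(h)$. The score of $h$ is therefore $\mathbb Ek_i(h)$, plus a bias of magnitude at most $1/4$, plus a sub-Gaussian error with variance proxy $(4c^2+1/4)/n_1$.

Since $n_1\ge250c^2d$, this error exceeds $0.2$ in a given direction with probability at most $e^{-d}$. So with probability at least $1-\delta/4$, the set $\mathcal H_0$ contains $h^\star$ and no far function. This proves $\|\hat h-h^\star\|\lesssim e_m$.

**Step 2: the test.** If $h$ is not far, then
$$\mathbb E e^{\|u\|_i^2/4}\le e^{(e-1)m\|u\|^2/4}\le e^{3440d}.$$
So with probability at least $1-\delta/4$, all such $h$ and all $i$ satisfy $\|u\|_i\le120\sqrt d$. Let $E$ be the intersection of this event with that of Step 1. It is determined by the queries and the first round. On $E$ we have $\|h_0-h^\star\|_i\le120\sqrt d$.

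Condition on the queries and the past, within $E$. By Hoeffding's inequality, a clean user fails the test with probability at most $|\mathcal H|^2e^{-2d}\le1/n$. For an arbitrary label vector, the test and Cauchy–Schwarz give
$$\langle w_i-h^\star,u\rangle_i\le\min\{242\sqrt d,\,2\sqrt m\}\,\|u\|_i .$$
Put $U_i=\|u\|_i^2/m$ and $x=x_{ij_i}$. The index $j_i$ is uniform and independent of the labels and of the corruption event. Therefore
$$\mathbb E[u(x)(cz_i-h^\star(x))]\le b\sqrt{U_i},\qquad b=\frac2n+\begin{cases}242\alpha e_m&\text{under CTL},\\2c\alpha&\text{under LTC}.\end{cases}$$

**Step 3: the regression.** Let $D_i=(h^\star(x)-cz_i)^2-(h(x)-cz_i)^2$. Under the same conditioning,
$$\mathbb ED_i\le2b\sqrt{U_i}-U_i\le2b^2-U_i/2,\qquad |D_i|\le4c|u(x)|\le 8c .$$
Take $\lambda=1/(64c^2)$. The bound $e^t\le1+t+t^2$ for $|t|\le1$ gives $\mathbb Ee^{\lambda D_i}\le e^{\lambda(2b^2-U_i/4)}$.

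Multiply over the $n_2=n-n_1$ users. Then average over their queries, using $e^{-t}\le1-t/2$ on $[0,1]$. This yields
$$\Pr\Big(E,\ \sum_iD_i\ge0\Big)\le\exp\big(n_2\lambda(2b^2-\|u\|^2/8)\big).$$
A union bound over $h$ gives $\|\hat h-h^\star\|^2\le16b^2+512c^2d/n_2$, outside a further event of probability $\delta/4$. ∎

### B.2 Detailed Proof of Lemma 3.2

Set $B=e^{mI_\theta}\Lambda^{1/4}$, $\zeta=\Lambda^{-1/8}$ and $k=\lceil4mB/\zeta^2\rceil$. Let $\bar L=L\,\mathbf 1\{L\le B\}$. In Steps 1 and 2, $\xi$ denotes a single row.

**Step 1: a finite family.** Let $\mathcal F$ consist of the at most $2^{mk}$ functions
$$F(\xi)=\frac1{1+\zeta}\Big(\frac1k\sum_{l=1}^k\bar L_\xi(y^l)-\zeta\Big)_+,\qquad y^1,\dots,y^k\in\{\pm1\}^m .$$
For every $y$ and every choice of pairs, $\mathbb E_\xi L_\xi(y)=1$. Jensen's inequality and independence give $\mathbb E_\xi L_\xi(y)^{1+\theta}\le e^{\theta mI_\theta}$. Hence $1-\Lambda^{-\theta/4}\le\mathbb E_\xi\bar L_\xi(y)\le1$, and every $F\in\mathcal F$ satisfies
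$$1-3\Lambda^{-\theta/8}\le\mathbb E_\xi F\le1 .$$

**Step 2: every $Tg$ dominates a member of $\mathcal F$.** Draw $y^1,\dots,y^k$ independently from the density $g$. Fix $\xi$ and put $\mu=Tg(\xi)$. Each $\bar L_\xi(y^l)$ lies in $[0,B]$, with mean at most $\mu$ and variance at most $B\mu$.

We have $F(\xi)>\mu$ only if their average exceeds $\mu+\zeta(1+\mu)$. By Bernstein's inequality, this has probability at most
$$\exp\Big(-\frac{k\zeta^2(1+\mu)^2}{2B\mu+\frac23B\zeta(1+\mu)}\Big)\le e^{-k\zeta^2/(3B)}\le e^{-4m/3}<3^{-m}.$$
There are $3^m$ rows $\xi$, so some $F\in\mathcal F$ satisfies $F\le Tg$ everywhere.

**Step 3: a union bound.** Fix the pairs and $F_1,\dots,F_n\in\mathcal F$. Let $W(\xi)=\min\{\prod_iF_i(\xi_i),M\}$. The variables $W(\xi^v)$ are i.i.d. and nonnegative, with $\mathbb EW^2\le M$. The lower-tail bound for nonnegative variables gives
$$\Pr\Big(\frac1N\sum_vW(\xi^v)<\mathbb EW-\zeta\Big)\le e^{-N\zeta^2/(2M)}=\exp\Big(-\tfrac12e^{mI_\theta}\Lambda^{3/4}\Big).$$
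There are at most $K^{2nm}2^{nmk}$ choices. The logarithm of this number is at most
$$3nmkK\le15nm^2Ke^{mI_\theta}\Lambda^{1/2}\le\tfrac14e^{mI_\theta}\Lambda^{3/4}.$$
So no such deviation occurs, except with probability $e^{-\Lambda^{3/4}/4}\le\Lambda^{-1/8}$.

On this event, given $\mathbf g$, choose $F_i\le Tg_i$. Then $W\le\min\{\ell_{\mathbf g},M\}$ pointwise, while
$$\mathbb E\min\{\ell_{\mathbf g},M\}-\mathbb EW\le1-\prod_i\mathbb EF_i\le3n\Lambda^{-\theta/8}.$$
Adding the deviation $\zeta$ proves the lemma. ∎

### B.3 Detailed Proof of Corollary 3.3

Fix the public coins, and fix prompts in the event of Lemma 3.2. We may assume that all pairs are eventually chosen. They are determined by the transcript $z$.

Multiply the conditional probabilities of all labels and messages in the order they occur. Each factor involves the labels of only one user. Summing over the labels therefore gives
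$$P_v(z)=\prod_i\mathbb E_y\big[Q_i(z|y)L_{\xi_i^v}(y)\big]=P_0(z)\,\ell_z(\xi^v).\tag{2}$$
In particular, $\mathbb E_0\ell_z(\xi^v)=1$. The average probability of a correct guess is
$$\frac1N\mathbb E_0\ell_z(\xi^{\hat v})\le\frac MN+\frac1N\sum_v\mathbb E_0(\ell_z(\xi^v)-M)_+=\frac MN+1-\mathbb E_0\frac1N\sum_v\min\{\ell_z(\xi^v),M\}.$$
Apply Lemma 3.2 to each $z$, and use $1-\mathbb E_\xi\min\{\ell_z,M\}=\mathbb E_\xi(\ell_z-M)_+$. Finally, bound $M/N$ by $1/\Lambda$ and add the probability of the exceptional prompts. ∎

## C Missing Proofs for Section 4

### C.1 Detailed Proof of Theorem 4.1

Draw both responses independently from a policy $\mu$. Offline, $\mu=\pi_{\rm ref}$. Online, take $\mu(a|s)\propto\max_{\pi\in\Pi}\pi(a|s)$, following the covering distribution of Xie et al. (2023). Then $\mathbb E_\pi[\pi/\mu]\le\mathcal C$ for all $\pi\in\Pi$.

**Estimation.** Lemma 3.1 gives $\hat\pi\in\Pi$ with $\|h_{\hat\pi}-h^\star\|\lesssim\min\{e_n,e_m\}$. For $\epsilon\le1$, this is $O(\sqrt{d/\bar n})$.

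For $\epsilon>1$, each user can instead apply randomized response with budget $1$ to $k=\min\{\lfloor\epsilon\rfloor,m\}$ labels. Rescaled least squares on these $nk$ independent reports has squared error $O(\log(|\Pi|/\delta)/(nk))$ with probability $1-\delta$, by the square-loss lemma of Weng et al. (2025). The better of the two protocols again has error $O(\sqrt{d/\bar n})$.

**From preferences to rewards.** On $[-R-1,R+1]$, the derivative of $\tanh(t/2)$ is at least $e^{-R-1}/2$. Let $|t|\le V$ and $|t'|\le R$. Treating the cases $|t-t'|\le1$ and $|t-t'|>1$ separately gives
$$|t-t'|\le6\kappa\,|\tanh(t/2)-\tanh(t'/2)|.$$
Let $\mathcal E$ be $6\kappa$ times the estimation bound. Let $f$ be $r^\star-r_{\hat\pi}$, centered under $\mu(\cdot|s)$. Then $\mathbb E_\mu f^2\le\mathcal E^2$, so $|\mathbb E_\pi f|\le\mathcal E\sqrt{\mathbb E_\pi[\pi/\mu]}$ for every $\pi$.

**Online.** The policy $\hat\pi$ maximizes $\mathbb E_\pi r_{\hat\pi}-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$. Hence $\mathrm{Gap}\le\mathbb E_{\pi_\beta^\star}f-\mathbb E_{\hat\pi}f\le2\mathcal E\sqrt{\mathcal C}$.

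**Offline.** We follow Huang et al. (2024). By first-order optimality, $\hat\pi$ maximizes
$$\mathbb E_\pi r_{\hat\pi}-\beta\big[(C^\pi-1)/2+\mathrm{KL}(\pi\|\pi_{\rm ref})\big].$$
Since $0\le\mathrm{KL}(\pi\|\pi_{\rm ref})\le C^\pi-1$,
$$\mathrm{Gap}\le\tfrac32\beta\mathcal C-\tfrac12\beta C^{\hat\pi}+\mathcal E\sqrt{\mathcal C}+\mathcal E\sqrt{C^{\hat\pi}}\le\tfrac32\beta\mathcal C+\mathcal E\sqrt{\mathcal C}+\frac{\mathcal E^2}{2\beta}.$$
The choice $\beta=\mathcal E/\sqrt{\mathcal C}$ gives $3\mathcal E\sqrt{\mathcal C}$. ∎

### C.2 Private Densities

Call a density *private* if $\max g\le e^\epsilon\min g$. Under $\epsilon$-LDP, every $g_{i,z}$ is private. Write $\hat g(S)=\mathbb E_y[g(y)\prod_{j\in S}y_j]$.

**Lemma C.1.** *A private density has $\mathrm{Var}\,g\le\sinh^2(\epsilon/2)$. If $\epsilon\le\log3$, then $\mathrm{Var}\,g\le4/(3c^2)$ and $\sum_j\hat g(\{j\})^2\le1/c^2$.*

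*Proof.* Put $\lambda=e^\epsilon$ and $u=\min g$. From $\mathbb E[(g-u)(\lambda u-g)]\ge0$ we get
$$\mathrm{Var}\,g\le(1-u)(\lambda u-1)\le\frac{(\lambda-1)^2}{4\lambda}=\sinh^2(\epsilon/2).$$
This is at most $4/(3c^2)$ when $\lambda\le3$.

The level-one weight is at most $\mathbb Eg_{\rm odd}^2$, where $g_{\rm odd}(y)=(g(y)-g(-y))/2$. We have both $|g_{\rm odd}|\le(\lambda-1)u/2$ and $|g_{\rm odd}|\le(g(y)+g(-y))/2-u$. Therefore
$$\mathbb Eg_{\rm odd}^2\le\frac{(\lambda-1)u}2\min\Big\{\frac{(\lambda-1)u}2,\ 1-u\Big\}.$$
The right side equals $1/c^2$ at $u_0=2/(\lambda+1)$. It increases for $u\le u_0$. It decreases for $u\ge u_0$, because $u_0\ge1/2$. ∎

For clean labels, put $\tau=2\Delta^2/K$ and $\mathrm{Ent}(g)=\mathbb E[g\log g]$. Every density satisfies
$$\mathrm{Ent}(Tg)\le\tau\,\mathrm{Ent}(g),\tag{3}$$
$$\mathrm{Var}(Tg)\le\tau\sum_j\hat g(\{j\})^2+\tau^2\,\mathrm{Var}\,g,\tag{4}$$
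$$\|Tg-1\|_q\le\Delta\sqrt{(q-1)\mathrm{Var}\,g}\qquad\text{if }q\ge2\text{ and }\Delta\sqrt{q-1}\le1.\tag{5}$$

Inequality (4) follows from the orthogonal expansion $Tg(\xi)=\sum_S\hat g(S)\Delta^{|S|}\prod_{j\in S}\xi_j$.

For (5), condition on the support of $\xi$. Then apply Bonami's inequality (O'Donnell, 2014): for uniform signs $\sigma_j$ and $q\ge2$,
$$\Big\|\sum_Sa_S\prod_{j\in S}\sigma_j\Big\|_q^2\le\sum_S(q-1)^{|S|}a_S^2 .$$

For (3), draw $y$ from $g$. Independently for each $j$, let $\xi_j$ be zero with its original probability, and otherwise a sign with mean $\Delta y_j$. Then $\xi$ has density $Tg$ relative to its original law.

A sign with mean $t$ has KL divergence $\Psi(t)=\sum_{k\ge1}t^{2k}/(2k(2k-1))$ from a fair sign. Its image under this channel has divergence at most $\frac2K\Psi(\Delta t)\le\tau\Psi(t)$. Given $y_{<j}$, the variable $\xi_j$ is independent of $\xi_{<j}$. The chain rule and convexity now give
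$$\mathrm{Ent}(Tg)\le\tau\sum_j\mathbb E\,\Psi(\mathbb E[y_j|y_{<j}])=\tau\,\mathrm{Ent}(g).$$

### C.3 Detailed Proof of Theorem 4.2

For $v\ne w$, every policy has $A_v+A_w\le1+1/K\le3/2$. A successful protocol therefore identifies $v$. In all lower bounds it suffices to bound the probability of identification.

**(a)** The choice of $\gamma$ gives $\tau(m+\mathcal I)\le\frac18\log N$. Apply Corollary 3.3 with $\theta=1$ and $M=\sqrt N$. Then $\Lambda\ge N^{1/4}\ge(16nmK)^8$, so the first term is at most $3/16$.

Under $P_0$, the labels given $z$ have density $\prod_ig_{i,z}$. The mutual information is thus $\mathbb E_0\sum_i\mathrm{Ent}(g_{i,z})$. Using $(\ell-M)_+\le(\ell\log\ell+1/e)/\log M$ and (3),
$$\mathbb E_0\mathbb E_\xi(\ell_z-M)_+\le\frac{\tau\mathcal I+1/e}{\frac12\log N}\le0.26 .$$
The two terms sum to less than $1/2$.

For a private density,
$$\mathrm{Ent}(g)\le\min\{\mathrm{Var}\,g,\ \log\max g\}\le\min\{\epsilon^2,\epsilon,m\},$$
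by Lemma C.1 and $\max g\le\min\{e^\epsilon,2^m\}$. This gives the claim for $\epsilon$-LDP.

**(b)** Fix the prompts, the coins and $v$. Let $a_i=Tg_{i,z}(\xi_i^v)\in[e^{-\epsilon},e^\epsilon]$.

As in (2), $P_0(z)\prod_{i\in S}a_i$ is the transcript law when only the users in $S$ have informative labels. So $\mathbb E_0\prod_{i\in S}a_i=1$ for every $S$. Since $a_i^2\le2a_i\cosh\epsilon-1$, expanding the product gives
$$\mathbb E_0\ell_z(\xi^v)^2\le(2\cosh\epsilon-1)^n\le e^{2n\epsilon^2}\le\sqrt N .$$
The identification probability is at most $\frac1N\big(\sum_v\mathbb E_0\ell_z(\xi^v)^2\big)^{1/2}\le N^{-1/4}\le1/2$. ∎

### C.4 Detailed Proof of Proposition 4.3

Split the users into $k=\lceil32d/\epsilon\rceil$ groups, each with $m'=m\lfloor n/k\rfloor$ labels. Let $\mathcal L_l$ be the total square loss in group $l$. Define
$$S(f)=\max_{h\in\mathcal H}\#\{l:\mathcal L_l(f)>\mathcal L_l(h)+9\}.$$
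One user changes $S$ by at most one. Sampling $f$ with probability proportional to $e^{-\epsilon S(f)/2}$ is therefore $\epsilon$-private.

Averaging (1) over the queries gives
$$\mathbb Ee^{(\mathcal L_l(h^\star)-\mathcal L_l(h))/4}\le e^{-m'\|h-h^\star\|^2/16}.$$
Thus $h^\star$ loses a given group to a given $h$ with probability at most $e^{-9/4}<1/8$. If $m'\|f-h^\star\|^2\ge72$, then $f$ loses a given group to $h^\star$ with probability at least $7/8$.

By Hoeffding's inequality, except with probability $2|\mathcal H|e^{-k/32}\le\delta/2$, we have $S(h^\star)\le k/4$ and $S(f)\ge3k/4$ for all such $f$. One of these $f$ is then sampled with probability at most $|\mathcal H|e^{-\epsilon k/4}\le\delta/2$. The squared error is thus $O(d/(\epsilon nm))$, and Appendix C.1 converts this into the gap. ∎

### C.5 Detailed Proof of Theorem 4.4

The assumptions imply $\gamma\to0$, so $\Delta=(1+o(1))\gamma/2$.

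**(a)** Take $\theta=\eta$. For $x\ge-2/3$, Taylor's theorem gives
$$(1+x)^{1+\theta}\le1+(1+\theta)x+\tfrac12\theta(1+\theta)x^2+\tfrac32\theta|x|^3 .$$
Applied to $x=\pm\Delta$, this yields $I_\theta\le(1+\eta+o(1))\Delta^2/K$.

Now apply it to $x=Tg-1$ for a private density $g$. This is allowed because $Tg\ge1/3$. By Lemma C.1, (4) and (5),
$$\mathbb Ex=0,\qquad\mathbb Ex^2\le(1+o(1))\frac{2\Delta^2}{Kc^2},\qquad\mathbb E|x|^3=O(\Delta^3/c^3).$$
So $\mathbb E(Tg)^{1+\theta}\le e^{\theta b}$ uniformly in $g$, for some $b=(1+\eta+o(1))\Delta^2/(Kc^2)$. For large $N$,
$$mI_\theta+nb\le(1+\eta+o(1))(1-\eta)^2\log N\le(1-\eta)\log N .$$
Set $M=e^{nb}N^{\eta/2}$. Then $\Lambda\ge N^{\eta/2}$, and every transcript satisfies
$$\mathbb E_\xi(\ell_z-M)_+\le M^{-\theta}\,\mathbb E_\xi\ell_z^{1+\theta}\le N^{-\eta^2/2}.$$
Because $nm=N^{o(1)}$, Corollary 3.3 applies and both of its terms vanish.

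**(b)** Always query the pair $(1,2)$. Reserve $n_2=\lceil64c^2\log N\rceil=o(n)$ users. Each of the other $n_1=n-n_2$ users posts $z_l=\mathtt{RR}[y_{l1}]$. Each reserved user $i$ computes a maximizer $\hat v_i$ of
$$W_i(w)=\prod_{l\le n_1}\Big(1+\frac\Delta c\,\xi^w_{l1}z_l\Big)\prod_{j\le m}\big(1+\Delta\xi^w_{ij}y_{ij}\big).$$
For the true $v$, $\log W_i(v)$ is a sum of independent terms. Its variance is $O(\log N)$. Since $\Psi(t)\ge t^2/2$, its mean is at least
$$(m+n_1/c^2)\Delta^2/K=(1+o(1))(1+\eta)^2\log N .$$
By Chebyshev's inequality, $W_i(v)>N^{1+\eta}$ with probability $1-o(1)$.

For $w\ne v$, the array $\xi^w$ is independent of the labels and reports, so $\mathbb EW_i(w)=1$. Markov's inequality and a union bound give $\Pr(\hat v_i\ne v)=o(1)$.

Given the first group's prompts and reports, the $\hat v_i$ are i.i.d. with some law $p$. With probability $1-o(1)$, we have $p(v)\ge3/4$.

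Each reserved user now posts $z_i=\mathtt{RR}[\sigma_i(\hat v_i)]$, where $\sigma_i:[N]\to\{\pm1\}$ is an independent, public, uniformly random function. The score $\frac c{n_2}\sum_iz_i\sigma_i(w)$ has conditional mean $p(w)$. By Hoeffding's inequality, $v$ has the largest score except with probability $Ne^{-n_2/(32c^2)}\le1/N$. ∎

## D Missing Proofs for Section 5

### D.1 Detailed Proof of Theorem 5.1

The passage from estimation error to the gap in Appendix C.1 is deterministic. Apply it to the two bounds of Lemma 3.1. ∎

### D.2 Detailed Proof of Theorem 5.2

In each part, $\gamma$ denotes the stated scale.

**(a)** Honest users have bias $t_0=\tanh(\gamma/2)$. Give corrupted users the bias $-\Delta$, where $\Delta=(1-\alpha)t_0/\alpha$. Then $t_0\le\Delta\le e_m/2$, so $mI_1\le\frac14\log N$.

The resulting law $\nu$ has $\mathbb Et=0$. For $k\ge2$, it has $|\mathbb Et^k|\le\mathbb Et^2\le\gamma^2/(4\alpha)$. For a private density, the orthogonal expansion and Lemma C.1 give
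$$\mathbb E(Tg)^2\le\sum_S\hat g(S)^2(\mathbb Et^{|S|})^2\le1+\frac{\gamma^4}{12c^2\alpha^2}\le1+\frac{\log N}{12n}.$$
So $\mathbb E_\xi\ell_z^2\le N^{1/12}$. Corollary 3.3 with $\theta=1$ and $M=\sqrt N$ bounds the identification probability by $3/16+N^{-5/12}<1/2$.

**(b)** Apply Lemma 3.2 to clean labels, with $\theta=1$ and $M=1+\alpha$. Again $mI_1\le\frac14\log N$, so $\Lambda\ge\sqrt N\ge(32nm)^{16}$. Fix the public coins, and fix prompts in the event of the lemma. We may assume that a user's pairs are all chosen before she posts.

Consider a history at which user $i$ is about to post. Let $p_0$ be the law of her message $z$ under fair labels, and let $g_z$ be the corresponding private density. Her honest message law under $v$ is $p_v(z)=p_0(z)\,Tg_z(\xi_i^v)$.

Put $\bar p_v=\min\{p_v,(1+\alpha)p_0\}$, and write its total mass as $1-\delta_v$. The measure $p_0-(1-\alpha)\bar p_v$ is nonnegative and has mass at least $\alpha$. The adversary uses its normalization $b_v$ as the bad law.

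Both $p_0$ and the corrupted message law dominate $(1-\alpha)\bar p_v+\alpha b_v$, which has mass at least $1-\delta_v$. Their total variation distance is therefore at most $\delta_v$.

Use Lemma 3.2 with every other user's density equal to $1$. This gives
$$\frac1N\sum_v\delta_v\le\mathbb E_{z\sim p_0}\mathbb E_\xi(Tg_z-1-\alpha)_++4n\Lambda^{-1/8}.$$
Let $q=\log_2(8n)$. Then $\Delta\sqrt q\le c\alpha/4\le1/4$. By (5) and Lemma C.1, $\|Tg_z-1\|_q\le\alpha/2$. The first term is hence at most $\alpha2^{-q}\le1/(8n)$.

Couple the corrupted execution with $P_0$, one message at a time. Averaged over $v$, the two transcripts differ with probability at most $1/8+4n^2\Lambda^{-1/8}$. Under $P_0$, a guess is correct with average probability $1/N$. Including the exceptional prompts, the identification probability is at most
$$\frac1N+\frac18+5n^2\Lambda^{-1/8}<\frac12 .\qquad∎$$
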